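# Short Proofs of the Facet Results for *s*-Club Interdiction via Maximal Intervals

Claude

*Autonomous unpublished manuscript*

In *s*-club interdiction, vertices of a graph are deleted at a cost in order to shrink its largest induced subgraph of diameter at most *s*. Daemi, Borrero, and Balasundaram introduced heredity-based constraints for this problem, showed that each induces a facet of their linear programming relaxation, and gave four facet theorems for the integer hull. We give shorter proofs by indexing the constraints with intervals of sets that consist entirely of *s*-clubs. The result on the relaxation then follows from an evaluation at a single point. Two of the facet theorems become cases of one necessary and sufficient condition. The other two, on stars and edge stars with a non-empty independent set of leaves, follow from that condition without their criticality hypothesis. We also show that the original formulation can omit necessary constraints when *s* ≥ 2. Three of the four theorems must therefore be read, as we prove them, for the hull of the interdiction problem itself. Using all maximal intervals gives an exact formulation whose interval constraints are all irredundant in its relaxation.

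*Key words:* network interdiction, clubs, facets, integer programming

## 1. Motivation

An *s*-club is a group of vertices that can reach one another in at most *s* steps without leaving the group. Daemi et al. (2022), abbreviated DBB below, study the deletion of vertices to reduce the size of such groups, with malicious accounts in a social network as the motivating application (see also Daemi 2022). For cliques, Furini et al. (2019) obtain facets from the fact that every subset of a clique is a clique. A subset of an *s*-club need not be an *s*-club, so DBB work with a partial form of heredity. Wei and Walteros (2022) give a related polyhedral study of interdiction games in set-covering form.

The main results of DBB are polyhedral: their Proposition 3 on the linear programming (LP) relaxation and their Theorems 1–4 on the integer hull. Each has its own proof, and we know of no shorter ones. This article derives all five from one description of partial heredity.

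### 1.1. Background and Notations

Fix a positive integer $s$ and a graph $G=(V,E)$ with $n\ge1$ vertices. We write $N(v)$ for the neighborhood of $v$ and $d_v=|N(v)|$. We abbreviate $W\cup\{v\}$ to $W+v$, $W\setminus\{v\}$ to $W-v$, and $\sum_{v\in W}x_v$ to $x(W)$.

A set $S\subseteq V$ is an *$s$-club*, or simply a *club*, if any two of its vertices are at distance at most $s$ in $G[S]$. In particular, the empty set and all singletons are clubs. Let $f(W)$ be the largest size of a club contained in $W$.

We describe an interdiction by its set $W$ of surviving vertices. The corresponding binary vector $x^W$ is zero on $W$ and one elsewhere. For an affine function $\ell$ of $x$, we write $\ell(W)$ for $\ell(x^W)$.

### 1.2. Problem Statement

For a penalty $\alpha>0$, the interdiction problem is

$$\min_{W\subseteq V}\ \{f(W)+\alpha|V\setminus W|\}. \tag{1}$$

Equivalently, we minimize $\theta+\alpha x(V)$ over the polyhedron

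$$\mathcal P:=\operatorname{conv}\{(\theta,x^W)\mid W\subseteq V,\ \theta\ge f(W)\}.$$

For $Q\subseteq V$, let $\mathcal P^Q$ be the face of $\mathcal P$ on which $x(Q)=0$. It is the convex hull of the points above with $W\supseteq Q$.

### 1.3. Our Contributions

(a) We prove DBB Proposition 3 by comparing all constraints at one point (Theorem 1). The original proof excludes the faces given by variable bounds using four test points, and then compares pairs of constraints by cases.

(b) We prove DBB Theorems 1 and 2 by a single argument, which gives a necessary and sufficient condition (Theorem 2). DBB Theorems 3 and 4 then reduce to a four-row table, and their criticality hypothesis is not needed (Theorem 3). No system of equations for unknown facet coefficients is solved.

(c) We show that DBB Proposition 1, which asserts that their formulation is exact, is false as stated for $s\ge2$ (Remark 1), and we give an exact replacement (Proposition 1).

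Two qualifications are unavoidable. DBB Theorems 2–4 hold for $\mathcal P$, the hull their proofs work with, but can fail for the hull of the formulation they write down. Also, DBB Theorem 3 requires a center that is not isolated.

Section 2 recalls the formulation of DBB. Section 3 states our results, and Section 4 concludes. All proofs are in Appendix A, and none of them relies on a result of DBB.

## 2. A Preliminary Formulation

The following notions are due to DBB. A club $S$ is *$H$-hereditary*, for $H\subseteq S$, if $S\setminus T$ is a club for every $T\subseteq H$. The inclusionwise maximal such sets $H$ form the collection $\mathcal H^*(S)$. A club $S$ is *critical* if there is no club $S'\supsetneq S$ with $S'\setminus S\subseteq H'$ for some $H'\in\mathcal H^*(S')$.

Their formulation minimizes $\theta+\alpha x(V)$ over $(\theta,x)\in\mathbb R_+\times\{0,1\}^V$ subject to

$$\theta\ge |S|-x(H)-|S|\,x(S\setminus H)\qquad\text{for all critical } S \text{ and all } H\in\mathcal H^*(S). \tag{2}$$

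Let $\widehat{\mathcal P}$ be the convex hull of its feasible solutions. DBB identify $\widehat{\mathcal P}$ with $\mathcal P$, but the two can differ.

**Remark 1.** Let $s\ge2$, and let $G$ be the star with center 1 and leaves $2,\dots,5$. As noted in DBB Remark 3, system (2) consists of the single constraint

$$\theta\ge5-x_2-x_3-x_4-x_5-5x_1 .$$

It allows $\theta=0$ when only the center is deleted, although a surviving leaf is a club of size one. For $\alpha=1$, the formulation has optimal value 1 and problem (1) has optimal value 2. The cause is a failure of transitivity: $\{2\}$ arises from $\{1,2\}$ by hereditary deletion, and $\{1,2\}$ arises from $V$ in this way, but $\{2\}$ does not arise from $V$.

The same point violates $\theta\ge2-x_1-x_2$ and $\theta\ge5-x_2-x_3-x_4-x_5-4x_1$. These are instances of DBB Theorems 2 and 3, and for $s\ge3$ the second is also an instance of their Theorem 4. Those theorems are thus false for $\widehat{\mathcal P}$ in general. The exact separation routine of DBB is unaffected, because it tests each integral candidate against $f$.

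## 3. Exploiting Intervals of *s*-Clubs

System (2) chooses the club first and its hereditary part second. It is simpler to choose both at once.

**Definition 1.** For $D\subseteq S\subseteq V$, let $[D,S]:=\{W\mid D\subseteq W\subseteq S\}$. We call $[D,S]$ a *club interval* if all its members are clubs. It is *maximal* if no other club interval contains it.

Thus $S$ is $H$-hereditary exactly when $[S\setminus H,S]$ is a club interval. Note that $[D,S]\subseteq[D',S']$ means $D'\subseteq D$ and $S\subseteq S'$. In the language of Boolean functions, maximal club intervals are the prime implicants of the property of being a club (see Crama and Hammer 2011).

### 3.1. Alternate Formulation Using Maximal Intervals

For a club interval $I=[D,S]$, we write the right-hand side of (2), with $H=S\setminus D$, in two ways:

$$r_I(x):=|S|-x(S\setminus D)-|S|\,x(D)=\sum_{v\in S}(1-x_v)-(|S|-1)\,x(D). \tag{3}$$

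**Proposition 1.** *For every $W\subseteq V$, we have $f(W)=\max_I r_I(W)$, where $I$ ranges over the maximal club intervals. Hence the constraints*

$$\theta\ge r_I(x)\qquad\text{for all maximal club intervals } I, \tag{4}$$

*with $(\theta,x)\in\mathbb R_+\times\{0,1\}^V$, give an exact formulation of problem (1).*

The next lemma is our only use of the definition of criticality. Its first part is one direction of DBB Proposition 2.

**Lemma 1.** *Let $S$ be a critical club. Then $S+u$ is not a club for any $u\notin S$. Moreover, $[S\setminus H,S]$ is a maximal club interval for every $H\in\mathcal H^*(S)$.*

System (2) is therefore a subsystem of (4), and $\mathcal P\subseteq\widehat{\mathcal P}$. In Remark 1, the missing intervals are $[\emptyset,\{1,j\}]$ for $j=2,\dots,5$.

### 3.2. Facial Structure of Associated Polyhedra

We begin with the LP relaxation.

**Theorem 1.** *Let $\mathcal F$ be any family of maximal club intervals, and let*

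$$P(\mathcal F):=\{(\theta,x)\in\mathbb R_+\times[0,1]^V\mid \theta\ge r_I(x)\ \ \forall I\in\mathcal F\}.$$

*Each constraint $\theta\ge r_I(x)$, $I\in\mathcal F$, is irredundant and induces a facet of $P(\mathcal F)$.*

The proof shows that $r_I$ is strictly the largest right-hand side at the average of the points $x^W$, $W\in I$. This half-integral point appears in DBB Remark 3, where it serves a different purpose, namely to compare their relaxation with the naive one. Theorem 1 applies to system (4) and, by Lemma 1, to system (2).

**Corollary 1 (DBB Proposition 3).** *Every constraint in (2) induces a facet of the LP relaxation of that formulation.*

For the integer hull, what matters is whether the top of the interval can be enlarged.

**Theorem 2.** *Let $[D,S]$ be a club interval. The inequality*

$$\theta\ge|S|-x(S\setminus D) \tag{5}$$

*is valid for $\mathcal P^D$. It induces a facet of $\mathcal P^D$ if and only if there is no $u\notin S$ for which $[D,S+u]$ is a club interval.*

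**Corollary 2 (DBB Theorems 1 and 2).** *Let $s$ be any positive integer.*

*(a) If $S$ is a critical $H$-hereditary club, then $\theta\ge|S|-x(H)$ is valid for $\mathcal P^{S\setminus H}$ and induces a facet of it. The same holds with $\widehat{\mathcal P}$ in place of $\mathcal P$.*

*(b) If $S$ is a maximal clique, then $\theta\ge|S|-x(S)$ is valid for $\mathcal P$ and induces a facet of it.*

Part (b) is the counterpart of the clique facets of Furini et al. (2019). The remaining inequalities of DBB lift (5), in the sense of Padberg (1973), over a set $D$ of one or two vertices.

**Theorem 3 (DBB Theorems 3 and 4, without criticality).**

*(a) Let $s\ge2$, and suppose that $N(v)$ is a non-empty independent set. The following inequality is valid for $\mathcal P$ and induces a facet of it:*

$$\theta\ge d_v+1-x(N(v))-d_vx_v. \tag{6}$$

*(b) Let $s\ge3$ and $\{u,v\}\in E$, and suppose that $L:=(N(u)\cup N(v))\setminus\{u,v\}$ is a non-empty independent set. Put $c:=|N(u)\cap N(v)|$ and $m:=\min\{c,1\}$. The following inequality is valid for $\mathcal P$ and induces a facet of it:*

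$$\theta\ge d_u+d_v-c-x(L)-(d_u-c)x_u-(d_v-m)x_v. \tag{7}$$

**Remark 2.** DBB do not exclude an isolated vertex in part (a). For such a vertex, (6) reads $\theta\ge1$, which fails when all vertices are deleted. Corollary 2(b) supplies the correct facet $\theta\ge1-x_v$.

## 4. Conclusions

A heredity constraint belongs to an interval of clubs. When that interval is maximal, the constraint is irredundant in the LP relaxation, and the maximal intervals together give an exact formulation. When the top of the interval cannot be enlarged, the constraint induces a facet of the face of $\mathcal P$ on which the bottom of the interval survives. These observations recover the polyhedral results of DBB, subject to the two necessary qualifications in Section 1.3. They also show that the star and edge star facets require no criticality test.

## Appendix A: Proofs of Technical Results

### A.1. Proof of Proposition 1

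Let $I=[D,S]$ be a club interval. If $D\not\subseteq W$, then $r_I(W)\le0$. If $D\subseteq W$, then $r_I(W)=|S\cap W|$, and $S\cap W\in I$ is a club. In both cases $r_I(W)\le f(W)$.

Conversely, let $U$ be a largest club in $W$, and enlarge $[U,U]$ to a maximal club interval $I=[D,S]$. Then $D\subseteq U\subseteq S\cap W$, so $r_I(W)=|S\cap W|\ge f(W)$. □

### A.2. Proof of Lemma 1

Suppose that $S$ belongs to a club interval $[D',S']$. Enlarge $S'\setminus D'$ to some $H'\in\mathcal H^*(S')$. Then $S'\setminus S\subseteq H'$, so criticality gives $S'=S$.

In particular, $[S,S+u]$ is not a club interval for $u\notin S$, which is the first claim. Also, a club interval containing $[S\setminus H,S]$ must have the form $[D',S]$ with $S\setminus D'\supseteq H$. The maximality of $H$ then gives $D'=S\setminus H$. □

### A.3. A Facet Test

We use the standard dimension count (see Nemhauser and Wolsey 1988) in the following form.

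**Lemma 2.** *Let $R\subseteq\mathbb R\times X$ be a polyhedron that is closed under increasing $\theta$, where $X$ is a linear subspace of $\mathbb R^V$. Let $\theta\ge\ell(x)$ be valid for $R$. If the points $x$ with $(\ell(x),x)\in R$ affinely span $X$, then the inequality induces a facet of $R$.*

*Proof.* The induced face has dimension $\dim X$. It is proper because $\theta$ can be increased, and $\dim R\le\dim X+1$. □

Call $W$ *tight* if $\ell(W)=f(W)$. A *tight pair for $v$* consists of two tight sets that differ only in $v$, so that their vectors differ by the unit vector of $v$. By Lemma 2, a valid inequality induces a facet of $\mathcal P^Q$ if the supersets of $Q$ include a tight set, and a tight pair for each $v\notin Q$.

### A.4. Proof of Theorem 1

Each $[\emptyset,\{v\}]$ is a club interval. Hence a maximal interval $[D,S]$ has $S\ne\emptyset$, and it has $D=\emptyset$ if $|S|=1$.

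Fix $I=[D,S]\in\mathcal F$. Let $\bar x$ equal $0$ on $D$, $1/2$ on $S\setminus D$, and $1$ outside $S$. Then $1-\bar x$ is positive exactly on $S$, and $\bar x$ vanishes exactly on $D$. For any $I'=[D',S']\in\mathcal F$, equation (3) gives

$$r_{I'}(\bar x)=\sum_{v\in S'}(1-\bar x_v)-(|S'|-1)\,\bar x(D')\ \le\ \sum_{v\in S}(1-\bar x_v)=r_I(\bar x).$$

Equality forces $S\subseteq S'$ and $D'\subseteq D$. This says that $I\subseteq I'$, and so $I'=I$ by maximality.

Thus $r_I(\bar x)$ is positive and strictly exceeds every other $r_{I'}(\bar x)$. Taking $\theta$ slightly below $r_I(\bar x)$ violates only the constraint of $I$, which is therefore irredundant. By continuity, $(r_I(x),x)\in P(\mathcal F)$ for all $x\in[0,1]^V$ near $\bar x$. These points $x$ affinely span $\mathbb R^V$, so Lemma 2 applies. □

### A.5. Proof of Theorem 2

Let $\ell$ be the right-hand side of (5). For $W\supseteq D$, the set $S\cap W$ is a club, so $\ell(W)=|S\cap W|\le f(W)$. This proves validity and shows that every member of $[D,S]$ is tight. In particular, $(S,S-h)$ is a tight pair for each $h\in S\setminus D$.

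Suppose that no $[D,S+u]$ with $u\notin S$ is a club interval. For each $u\notin S$, choose $W\in[D,S]$ such that $W+u$ is not a club. Then

$$f(W+u)=|W|=\ell(W+u),$$

so $(W,W+u)$ is a tight pair for $u$. Hence (5) induces a facet.

Conversely, suppose that $[D,S+u]$ is a club interval for some $u\notin S$. Its inequality $\theta\ge\ell(x)+(1-x_u)$ is valid for $\mathcal P^D$. The face induced by (5) then satisfies both $\theta=\ell(x)$ and $x_u=1$. It is not a facet, since $\mathcal P^D$ has full dimension in the space where $x$ vanishes on $D$. □

### A.6. Proof of Corollary 2

(a) Apply Theorem 2 with $D=S\setminus H$. By Lemma 1, $S+u$ is not a club for any $u\notin S$. (Taking $W=S$ in A.5 gives the tight sets used by DBB.)

For $\widehat{\mathcal P}$, enlarge $H$ to some $H'\in\mathcal H^*(S)$. On $x(D)=0$, the constraint (2) for $(S,H')$ is exactly $\theta\ge|S|-x(H)$, which proves validity. The tight points of $\mathcal P^D$ lie in $\widehat{\mathcal P}$, so Lemma 2 applies again.

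(b) Two vertices form a club exactly when they are adjacent. Hence $[\emptyset,K]$ is a club interval exactly when $K$ is a clique. Apply Theorem 2 with $D=\emptyset$. □

### A.7. Proof of Theorem 3

In part (a), let $D=\{v\}$ and $L=N(v)$. In part (b), let $D=\{u,v\}$. Put $S=D\cup L$, and let $\ell$ be the right-hand side of (6) or (7), respectively.

Every member of $[D,S]$ induces a subgraph of diameter at most $|D|+1\le s$, whereas $G[D+w]$ is disconnected for each $w\notin S$. On $x(D)=0$ we have $\ell(x)=|S|-x(L)$. The argument in A.5 therefore shows that $\ell(W)\le f(W)$ for all $W\supseteq D$, that $S$ is tight, and that every vertex outside $D$ has a tight pair.

Now suppose that $A:=W\cap D$ is a proper subset of $D$, so $|A|\le1$. Since $L$ is independent, a largest club in $A\cup L$ is the star centered at the vertex of $A$, or a single vertex of $L$ if $A=\emptyset$. This set remains a club when vertices of $L$ are deleted. Consequently,

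$$f(W)\ge f(A\cup L)-|L\setminus W|,\qquad \ell(W)=\ell(A\cup L)-|L\setminus W|.$$

It suffices to compare $\ell$ and $f$ on the sets $A\cup L$:

| Part | Set | $\ell$ | $f$ |
|---|---|---|---|
| (a) | $L$ | $1$ | $1$ |
| (b) | $L+v$ | $d_v$ | $d_v$ |
| (b) | $L+u$ | $d_u-c+m$ | $d_u$ |
| (b) | $L$ | $m$ | $1$ |

Every row has $\ell\le f$, so both inequalities are valid for $\mathcal P$.

The table also supplies the remaining tight pairs, using sets that occur in the proofs of DBB. In part (a), take $(S,L)$ for $v$. In part (b), take $(S,L+v)$ for $u$. For $v$, take $(S,L+u)$ if $c=0$ and $(L+v,L)$ if $c\ge1$. Every vertex now has a tight pair, so both inequalities induce facets of $\mathcal P$. □
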